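# Combining Lexicographic Ordering and Global Constraints: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsirelos, Narodytska and Walsh showed that a domain consistency propagator for a constraint $C$ yields one for the conjunction of $C(\mathbf X)$, $C(\mathbf Y)$ and $\mathbf X\le_{lex}\mathbf Y$, where $\mathbf X$ and $\mathbf Y$ are disjoint rows of $n$ distinct finite domain variables. Their construction calls the given propagator $O(n)$ times. We prove this theorem, within the same time bound, by one short induction on the definition of the ordering. We then recover their improved bounds for the Boolean Sequence and the Regular constraints.

## 1 Introduction

Many constraint models arrange their variables in a matrix with interchangeable rows. In a roster, for instance, each row is the timetable of one employee, and the same global constraint $C$ states the working rules on every row. Ordering the rows lexicographically breaks this symmetry [1]. However, a solver that treats the ordering and the row constraints separately can miss pruning. Katsirelos, Narodytska and Walsh [2] therefore introduced the C&Lex constraint, which joins the ordering of two rows to the constraints on those rows. Their main theorem is that any domain consistency propagator for $C$ gives one for C&Lex, at the price of a linear number of calls.

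The proof in [2], which is the simplest we know of, uses four procedures and four propositions. It reduces the problem to comparisons with two lexicographically extreme solutions, and proves that a greedy algorithm finds these solutions. It then verifies a marking algorithm for comparison with a fixed tuple. Finally, it shows that the combination detects failure and needs only one pass.

In this paper, we replace these steps by a five-line recursion and one induction. Where the earlier proof compares a tuple with an extreme solution, we compare a single value with the minimum of a single domain. Each of the three outcomes is settled directly by the definition of the ordering. The proof uses no earlier result and places no restriction on $C$. The gain is in the argument: when unrolled, the recursion makes essentially the same calls as the algorithm of [2].

## 2 Background

A *row* $\mathbf X$ is a sequence of $n\ge1$ distinct variables $X[1],\dots,X[n]$ with finite integer domains. Different rows share no variable. We record the domains of a row as one set $P$ of pairs, with $(i,v)\in P$ when $v$ is available to the $i$th variable. Likewise, we identify a tuple $x$ with the set $\{(1,x[1]),\dots,(n,x[n])\}$. We write $P[i=a]$ for the result of deleting from $P$ the pairs $(i,v)$ with $v\ne a$, and $P[i>a]$ for the result of deleting those with $v\le a$.

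To enforce *domain consistency* (DC) on a constraint is to keep exactly the values that occur in one of its solutions within the current domains. No solution is lost by this, so every remaining value keeps its support. In our notation, a DC propagator for a row constraint $C$ computes

$$DC(P)=\bigcup_{x\in sol(P)}x,\qquad\text{where } sol(P)=\{x\subseteq P : x \text{ is a tuple satisfying } C\}.$$

Failure is the case $DC(P)=\emptyset$, which occurs exactly when $sol(P)$ is empty.

We write $x\le_i y$ for the lexicographic comparison of two tuples from position $i$ onwards. That is, $x\le_{n+1}y$ always holds, and for $i\le n$,

$$x\le_i y\iff x[i]<y[i]\ \text{ or }\ \bigl(x[i]=y[i]\text{ and }x\le_{i+1}y\bigr).\tag{1}$$

The constraint $\mathrm{Lex}(\mathbf X,\mathbf Y)$ requires $\mathbf X\le_1\mathbf Y$ [3].

Two particular row constraints appear in Sections 3.2 and 3.3. The constraint $\mathrm{Sequence}(l,u,k,\mathbf X,V)$ requires that, among any $k$ consecutive variables, between $l$ and $u$ take a value in $V$ [4]. The constraint $\mathrm{Regular}(\mathcal A,\mathbf X)$ requires the row to spell a word accepted by a deterministic finite automaton $\mathcal A$ [5].

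## 3 The C&Lex constraint

Following [2], C&Lex$(\mathbf X,\mathbf Y,C)$ is the conjunction of $C(\mathbf X)$, $C(\mathbf Y)$ and $\mathrm{Lex}(\mathbf X,\mathbf Y)$. A small example shows that it prunes more than its parts.

**Example 1.** Let $C$ say that exactly one of three Boolean variables equals 1. Suppose that $X[3]=0$ and that the other five variables are unfixed. Each of the three constraints is DC on its own. But $\mathbf X$ must be $010$ or $100$, and both are greater than $001$. Hence C&Lex removes the value 1 from $Y[3]$.

### 3.1 Propagating C&Lex

Algorithm 1 finds the supported values of $\mathbf Y$. Its arguments are a position $i$, domains $P$ for $\mathbf X$ and domains $Q$ for $\mathbf Y$, all passed by value.

**Algorithm 1.** $\mathrm{Filter}(i,P,Q)$

```
1   P ← DC(P)
2   if P = ∅ then return ∅
3   if i = n+1 then return DC(Q)
4   a ← min { v : (i,v) ∈ P }
5   return DC(Q[i>a]) ∪ Filter(i+1, P[i=a], Q[i=a])
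```

**Proposition 1.** *For all domains $P,Q$ and all $1\le i\le n+1$, $\mathrm{Filter}(i,P,Q)$ returns the union of those $y\in sol(Q)$ that have a witness, that is, some $x\in sol(P)$ with $x\le_i y$.*

*Proof.* We use downward induction on $i$. Line 1 does not change $sol(P)$. If this set is empty, no $y$ has a witness. If it is not empty and $i=n+1$, every $y$ has one. Otherwise we reach line 4, and because of line 1, $a$ is the least value of $x[i]$ over $x\in sol(P)$. We apply (1) to each $y\in sol(Q)$.

- If $y[i]<a$, then $y$ has no witness.
- If $y[i]>a$, then any $x\in sol(P)$ with $x[i]=a$ is a witness. The union of these $y$ is $DC(Q[i>a])$.
- If $y[i]=a$, then the witnesses are exactly the $x\in sol(P[i=a])$ with $x\le_{i+1}y$. By induction, the union of those $y$ that have one is $\mathrm{Filter}(i+1,P[i=a],Q[i=a])$.

Line 5 returns the union of the last two sets. ∎

Let $d$ be the total number of values in the initial domains of the two rows, which we take to be nonempty.

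**Theorem 1 (Katsirelos, Narodytska and Walsh [2]).** *Let $\mathbf X,\mathbf Y$ be disjoint rows of length $n$. Let $C$ be any constraint with a DC propagator that takes time at most $c$ on subsets of their domains. Then DC can be enforced on C&Lex$(\mathbf X,\mathbf Y,C)$ with at most $4n+4$ calls to this propagator, in total time $O(n(c+d))$.*

*Proof.* By Proposition 1, $\mathrm{Filter}(1,P,Q)$ returns exactly the values of $\mathbf Y$ that occur in a solution of C&Lex. In particular, it returns $\emptyset$ when there is no solution. Exchanging the rows and reversing the order on values leaves the constraint unchanged. So the same procedure with $\max$ for $\min$ and $<$ for $>$, run on $(1,Q,P)$, does the same for $\mathbf X$. Each run has at most $n+1$ levels. A level makes at most two calls and, with sets stored as bit vectors, does $O(d)$ other work. ∎

This is within the bound $O(n(c+nd))$ stated in [2].

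**Example 2.** We run Algorithm 1 on Example 1. At $i=1$ we have $a=0$, and line 5 collects the solution $100$. At $i=2$ the only solution left for $\mathbf X$ is $010$, so $a=1$ and nothing is collected. At $i=3$ we have $a=0$, and the only candidate, $011$, violates $C$. At $i=4$, line 3 collects $010$. The union of $100$ and $010$ gives $\mathbf Y$ the domains $\{0,1\},\{0,1\},\{0\}$.

The proof never uses the fact that both rows carry the same constraint. It therefore also covers the extension to two different constraints noted in [2]. For a strict ordering, we let $x\le_{n+1}y$ be false and return $\emptyset$ in line 3.

The next two sections are not needed for Theorem 1. They show that the same recursion also attains the specialised running times of [2].

### 3.2 The C&Lex(X, Y, Sequence) constraint

For Sequence on Boolean variables, [2] obtains $O(n^3)$ time down a branch of the search tree by modifying the propagator of van Hoeve et al. [6]. We use instead the following result of Maher, Narodytska, Quimper and Walsh [7, Section 4]. Sequence on $n$ Boolean variables has a DC propagator whose state is a flow in a network of size $O(n)$. It can be initialised in $O(n^2)$ time, and it restores DC in $O(n)$ time when one variable is fixed.

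**Proposition 2.** *For any value set $V$, DC can be enforced on C&Lex$(\mathbf X,\mathbf Y,\mathrm{Sequence})$ in $O(nd)$ time. On Boolean variables, it can be maintained in $O(n^3)$ time down a branch.*

*Proof.* Associate with each variable a Boolean that records whether its value lies in $V$. A domain value has a support for Sequence exactly when its Boolean image has one. Keep one state of the Boolean propagator for $P$ and one for $Q$, and return $\emptyset$ from any call whose state has failed.

Each of the three restrictions in line 5 affects only the $i$th Boolean, which it fixes, empties or leaves alone. We apply the restriction $Q[i>a]$ to a copy of the state. Since $d\ge n$, each level costs $O(d)$, and the total with initialisation is $O(nd)$.

On Boolean variables, $d\le4n$. A new run is needed only after a variable has been fixed, so there are at most $2n+1$ runs on a branch. ∎

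### 3.3 The C&Lex(X, Y, Regular) constraint

For Regular, all the calls on $Q$ can be answered by one graph search. Marking arcs for this purpose is the method of [2]. Here its correctness comes from Proposition 1.

**Proposition 3.** *If $\mathcal A$ has $T$ transitions and every domain value labels some transition, then DC can be enforced on C&Lex$(\mathbf X,\mathbf Y,\mathrm{Regular})$ in $O(nT)$ time.*

*Proof.* We use Pesant's layered graph $G_P$ [5]. For each transition from $q$ to $q'$ on a value $v$, and each $(j,v)\in P$, it has an arc labelled $(j,v)$ from state $q$ in layer $j-1$ to state $q'$ in layer $j$. Call a path *complete* if it joins the initial state in layer 0 to an accepting state in layer $n$. The complete paths spell the tuples of $sol(P)$. A forward and a backward search delete all arcs that lie on no complete path. Build $G_Q$ in the same way. If either graph has no arc left, we fail.

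Let $a_1,\dots,a_n$ be the successive values chosen in line 4. As $\mathcal A$ is deterministic, $a_i$ is the least value on an arc of $G_P$ leaving the node reached by $a_1,\dots,a_{i-1}$. One walk through $G_P$ thus finds all of them.

Now follow $a_1,a_2,\dots$ in $G_Q$ for as long as possible. Call an arc an *exit* if, for some $i$, it leaves the node of this walk in layer $i-1$ with a value greater than $a_i$. The calls $DC(Q[i>a])$ collect exactly the complete paths that follow the walk and then take an exit. Line 3 adds the walk itself if it is complete.

Every arc of $G_Q$ leads on to an accepting state in layer $n$. Hence the output consists of the labels of:

- the exits and all arcs reachable from them;
- the arcs of the walk before the last exit, if there is an exit;
- all arcs of the walk, if it is complete.

A single search started from all the exits finds the first group. Both graphs have size $O(nT)$, so every step takes $O(nT)$ time. The run for $\mathbf X$ is symmetric. ∎

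## 4 Related and future work

The C&Lex constraint and Theorem 1 are due to Katsirelos, Narodytska and Walsh [2], who also evaluate the constraint on nurse scheduling problems. Their method extends the propagator of Carlsson and Beldiceanu for chains of Lex constraints [8]. Hnich, Kiziltan and Walsh had earlier combined Lex with sum constraints [9].

Algorithm 1 takes its basic operations from [2]. The successive values of $a$ spell their smallest solution of $C(\mathbf X)$, and the sets $Q[i>a]$ are those on which they mark values. What changes is the statement being proved. Proposition 1 holds for arbitrary domains and compares only suffixes, so it needs no invariant about the choices already made. We never have to show that these choices form a smallest solution, that such a solution can stand in for its row, or that it survives pruning. There is also no separate test for failure, and no case analysis on whether a supported value lies before or after the first difference between two tuples.

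Two other ingredients are standard. Taking the union of the values supported in several cases is constructive disjunction [10,11]. Propagating along the recursive definition (1) was studied for Lex alone by Frühwirth [12] and by Brand and Yap [13]. With row constraints, the difficulty in (1) is the tie $x[i]=y[i]$, since each common value leaves a different subproblem. When only $\mathbf Y$ is being filtered, the tie at the least value is the only one that matters, and so the recursion does not branch.

It would be interesting to find an equally short induction that handles a whole chain of constrained rows with a linear number of calls per row.
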